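# A short convergence proof for a cutting plane method with complete updating of the approximating sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zabotin and Kazaeva proposed a cutting plane method for minimizing a finite convex function on a compact convex set with nonempty interior. It approximates the epigraphs of penalized functions and drops all earlier cuts whenever an accuracy test is passed. Suppose that the convex penalties increase to infinity outside the feasible set and that the test tolerances are positive and tend to zero. Their theorem says that the method either stops at a solution or passes the test infinitely often, and that every limit point of the iterates passing the test is optimal. We give a short self-contained proof under the same assumptions. It uses no estimates of the cuts or of the penalty values. Both parts of the theorem are obtained by intersecting a decreasing sequence of closed sets.

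## 1. Introduction

Cutting plane methods replace a convex program by a sequence of problems over outer approximations (e.g., [1–3]). These problems grow with every cut, so rules for removing old cuts have long been studied (e.g., [4–6]). In [7], Zabotin and Kazaeva added such a rule to their method [8], which approximates the epigraphs of penalized functions. As in Veinott's method [2], each cut is made where the segment from a fixed interior point to the current iterate leaves the approximated set.

The convergence proof in [7] has two stages. The first shows that updates never cease. It quotes a uniform bound on the scalar products of the cut normals with directions to the interior point, and derives a lower bound on distances between iterates. The second shows that limit points are feasible. It bounds the penalty values along a subsequence and obtains a contradiction in a neighborhood of an infeasible point.

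For a fixed set or function, there are short arguments corresponding to the first stage. The iterates of Kelley's method can be separated by a Lipschitz estimate [9, Proposition 1], and Veinott's method can be reduced to Kelley's through subgradients of a gauge function [10]. These arguments also depend on controlling the slopes of the cuts.

The proof below needs no such control. If updates ceased, the intersection of the remaining approximating sets would be a convex set with no cut point in its interior. This alone forces the iterates and the cut points to approach each other. The second stage reduces to the fact that the penalized epigraphs decrease to the epigraph of the original problem.

The method, the theorem and the optimality criterion are due to [7]. The two tools used here are classical: the line segment principle for convex sets [11, Theorem 6.1] and passage to the limit in nested closed sets. Each is verified where it is used. The contribution is only the shorter argument.

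## 2. Problem statement

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $D\subset\mathbb R^n$ be compact and convex. We assume that $\operatorname{int}D\neq\emptyset$, as the choice of an interior point in [7] requires. The problem is to minimize $f$ on $D$. Its optimal value is $f^*$ and its solution set is $X^*$.

Write $K=\{0,1,\dots\}$ and
$$E=\{(x,\gamma)\in\mathbb R^{n+1}: x\in D,\ \gamma\ge f(x)\}.$$
A limit point of a sequence means the limit of one of its subsequences.

## 3. The cutting plane method

The method of [7] uses convex penalties $P_i:\mathbb R^n\to\mathbb R$, $i\in K$, which vanish on $D$ and satisfy
$$0<P_i(x)\le P_{i+1}(x),\qquad \lim_{i\to\infty}P_i(x)=+\infty\qquad (x\notin D).\tag{1}$$
The limit condition is used in the proof of Lemma 2 of [7]. An example in Section 4 shows that it cannot be omitted. Put
$$E_i=\{(x,\gamma)\in\mathbb R^{n+1}:\gamma\ge f(x)+P_i(x)\}.$$

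The remaining data are a point $v\in\operatorname{int}E$, a compact convex set $G\supset D$, a closed convex set $M_0$ with $E_0\subset M_0\ne\mathbb R^{n+1}$, and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Starting from $i=k=0$, the following steps are repeated.

1. Take a solution $u_i=(y_i,\gamma_i)$ of the problem
$$\min\{\gamma:(x,\gamma)\in M_i,\ x\in G\}.\tag{2}$$
Stop if $u_i\in E$.
2. Let $v_i$ be the point where the segment $[v,u_i]$ meets the boundary of $E_i$.
3. Take a half-space $T_i=\{u:\langle a_i,u-v_i\rangle\le0\}$, with $\|a_i\|=1$, that contains $E_i$.
4. If $\|v_i-u_i\|\ge\varepsilon_k$, put $M_{i+1}=M_i\cap T_i$ and go to step 6.
5. Otherwise perform an *update*: put $M_{i+1}=M_0\cap T_i$, $i_k=i$ and $x_k=y_i$, and replace $k$ by $k+1$.
6. Replace $i$ by $i+1$.

We record the properties that follow directly from this description. Finite convex functions are continuous, so the convex sets $E_i$ are closed. The conditions on the penalties give
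$$E_{i+1}\subset E_i,\qquad \bigcap_{i\in K}E_i=E.\tag{3}$$
Next,
$$E_i\subset M_i\subset M_0.\tag{4}$$
This holds for $i=0$, and if it holds for $i$, then $E_{i+1}\subset E_i\subset M_i\cap T_i\subset M_{i+1}\subset M_0$.

By (3) and (4), a point $(x^*,f^*)$ with $x^*\in X^*$ is feasible in every problem (2), and every $u_i$ is feasible in the problem with index $0$. Therefore
$$u_i\in G\times[\gamma_0,f^*].\tag{5}$$
In particular, $\{u_i\}$ is bounded, and hence so is $\{v_i\}$.

For completeness, we check that the steps can always be carried out. The set $M_0$ lies in a half-space $\langle b,x\rangle+\beta\gamma\ge c$ with $(b,\beta)\ne0$. For each $x$, this half-space contains $(x,\gamma)$ for all large $\gamma$, which forces $\beta>0$. Since $G$ is compact, $\gamma$ therefore attains its minimum on the nonempty closed feasible set of (2). By (4) and minimality, $u_i\notin\operatorname{int}E_i$, whereas $v\in\operatorname{int}E_i$. So the boundary point $v_i$ exists, and $E_i$ has a supporting half-space there.

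The following criterion covers both the stopping rule and limit points.

**Theorem 1.** *Let $(x,\gamma)$ be a term or a limit point of $\{u_i\}$. If $(x,\gamma)\in E$, then $x\in X^*$.*

**Proof.** We have $x\in D$ and $f(x)\le\gamma$, while $\gamma\le f^*$ by (5). ∎

## 4. Convergence of the method

If the method stops, it has found a solution by Theorem 1. From now on we assume that it does not stop. We use the following fact twice.

**(N)** *If closed sets $C_i$ decrease and $z_i\in C_i$, then every limit point of $\{z_i\}$ lies in $\bigcap_i C_i$.*

Indeed, each $C_j$ is closed and contains all $z_i$ with $i\ge j$.

**Lemma 1.** *If there are only finitely many updates, then $\|v_i-u_i\|\to0$.*

**Proof.** From some index $m$ on, the closed convex sets $M_i$ decrease. Put $C=\bigcap_{i\ge m}M_i$. This convex set contains $E$, so $v\in\operatorname{int}C$.

Let $(\bar u,\bar v)$ be any limit point of the bounded sequence $\{(u_i,v_i)\}$. It suffices to show that $\bar v=\bar u$. By (N), $\bar u\in C$. For $i\ge m$ we have $C\subset M_{i+1}\subset T_i$, and $v_i$ lies on the boundary of $T_i$. Thus $v_i\notin\operatorname{int}C$, and so $\bar v\notin\operatorname{int}C$.

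Since $v_i\in[v,u_i]$, we have $\bar v=(1-t)\bar u+tv$ for some $t\in[0,1]$. If $t>0$, then $(1-t)\bar u+t\operatorname{int}C$ is an open subset of $C$ containing $\bar v$, which is impossible. Hence $t=0$ and $\bar v=\bar u$. ∎

We can now prove the main result of [7], including the existence of the sequence $\{x_k\}$.

**Theorem 2.** *Under the assumptions of Sections 2 and 3, let $\varepsilon_k>0$ for all $k\in K$, and suppose that the method does not stop. Then $x_k$ is defined for every $k\in K$, and all limit points of $\{x_k\}$ lie in $X^*$.*

**Proof.** If the counter $k$ remained fixed from some iteration on, we would have $\|v_i-u_i\|\ge\varepsilon_k>0$ for all large $i$, contrary to Lemma 1. So every $x_k$ is defined.

Let $\bar x$ be a limit point of $\{x_k\}$. By (5), the sequence $\{u_{i_k}\}$ has a limit point of the form $\bar u=(\bar x,\bar\gamma)$. Since $\|v_{i_k}-u_{i_k}\|<\varepsilon_k\to0$, it is also a limit point of $\{v_i\}$. But $v_i\in E_i$, so (N) and (3) give $\bar u\in E$. By Theorem 1, $\bar x\in X^*$. ∎

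The same argument covers the case of a zero tolerance, for which [7] refers to [8]. If some $\varepsilon_k=0$, the counter cannot pass this value of $k$, so Lemma 1 applies. Every limit point of $\{u_i\}$ is then a limit point of $\{v_i\}$ and hence lies in $E$. By (5) and Theorem 1, all limit points of $\{y_i\}$ lie in $X^*$.

Finally, Theorem 2 fails without the limit condition in (1). Take
$$D=[-1,1],\quad G=[-2,2],\quad f(x)=-2x,\quad P_i(x)=\max\{0,|x|-1\},\quad M_0=E_0.$$
By (4), $M_i=E_0$ for all $i$, so $u_i=v_i=(2,-3)$. With positive tolerances every iteration is an update, and $x_k=2\notin D$ for all $k$.
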